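\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}

\title{Eviction Rules for Flow-Controlled LLM Inference:\\ A Sharp Square-Root Cliff and a Lottery That Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) server runs many requests whose memory grows with every token. Flow control caps the number of requests activated per step and resolves overflows by last-in, first-out (LIFO) eviction. The right budget depends on the unknown output lengths, and we ask what it costs to set it too high. Suppose a backlogged server with large memory activates independent requests at $\beta\ge1$ times its capacity. We prove that LIFO delivers at least a fraction $1/(1+\sqrt{1-1/\beta})$ of capacity for every bounded length distribution, and that this is sharp for every $\beta$. Thus a budget that is 1\% too high can cost 9\% of capacity. At the nominal budget, with about $N$ concurrent requests, the relative loss can be of order $N^{-1/4}$, and this exponent is also sharp. Both effects are caused by the eviction rule. If requests are activated in random order and evicted according to a lottery ticket drawn at activation, the system is stable up to nearly full capacity for every sufficiently large budget, including an infinite one. This policy needs no tuning and no information about output lengths.
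\end{abstract}

\section{Introduction}
An LLM produces its answer one token at a time and keeps a key-value (KV) cache entry for every token of the prompt and the answer. The memory of a running request therefore rises until the request ends, at a time that the server does not know. A batch that fits now may overflow later. The server must then evict requests and discard their progress.

Dong and Cao \cite{dc} address this with \emph{flow control}: the server activates about $b$ requests per step at most. If $w$ is the memory-time that a request consumes and $M$ is the cache size, no policy sustains an arrival rate above $b^*=M/\E[w]$. Their guarantees concern budgets $b<b^*$. They observe that performance is sensitive to $b$, and suggest a grid search that includes larger values. For overflows they choose LIFO eviction, on the grounds that the newest requests have the least work to lose.

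This raises a question. \emph{How does throughput depend on the budget once it reaches $b^*$, and is the sensitivity a property of flow control or of LIFO?} To our knowledge, only the greedy endpoint $b=\infty$ has been analyzed. There, half of the capacity can be lost \cite{adls,bao}. We obtain four results.

\begin{itemize}
\item We determine the worst-case performance of LIFO at every budget $b=\beta b^*\ge b^*$, for independent activations and large memory. It is the fraction
\begin{equation}\label{eq:law}
F(\beta)=\frac{1}{1+\sqrt{1-1/\beta}}
\end{equation}
of capacity (Theorems \ref{thm:exact} and \ref{thm:lifo}). The curve falls from $1$ to $1/2$ and starts with infinite slope: $F(1.01)\approx0.91$ and $F(1.1)\approx0.77$.
\item For identical requests we find the exact stability threshold under Poisson arrivals (Theorem \ref{thm:exact}). The square-root cliff persists for every finite mixture of long outputs (Proposition \ref{prop:mix}).
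\item Randomness triggers the cliff even when $b$ is slightly below $b^*$. With about $N$ concurrent requests, the worst relative loss is $N^{-1/4}$ up to a logarithmic factor (Theorems \ref{thm:critical} and \ref{thm:lifo}).
\item A lottery eviction rule loses only $N^{-1/2}$, up to a logarithmic factor, simultaneously for all budgets. With random-order activation it is stable up to nearly $\min\{b,b^*\}$, although evicted requests restart with their original lengths (Theorem \ref{thm:lottery}). In particular, the budget can be dropped altogether.
\end{itemize}

\subsection{Related Work}
\paragraph{LLM Inference.} Evicting the newest requests is standard practice \cite{vllm}. The closest analysis is by Ao, Dong, Luo and Simchi-Levi \cite{adls}. In a fluid model with greedy admission, they show that identical requests synchronize into a cycle that loses up to half of the throughput. They also show that coprime output lengths stabilize the eviction-free equilibrium when prompts dominate, and they recommend limiting admissions to the rate $b^*$. Our periodic orbits are finite-budget versions of their cycle. Their simulations suggest that the worst cycle sets the stability threshold, and Theorem \ref{thm:exact} proves a statement of this kind for every integer budget above $b^*$. Bao \cite{bao} proves a tight asymptotic factor of two for greedy admission with known lengths. Formula \eqref{eq:law} gives the whole curve that ends at this factor.

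Evenly spaced starts are efficient for identical requests \cite{fyz,wu}, and constant competitive ratios are known for unknown lengths \cite{fyz,flyz}. The near-capacity guarantees that we know of use the output lengths \cite{bao}, parameters fitted to the workload \cite{alsw,dc}, or cost-free swapping of the cache \cite{nsz}. Theorem \ref{thm:lottery} uses none of these.

\paragraph{Queueing Theory.} A critically loaded Erlang system with $N$ servers loses a fraction of order $N^{-1/2}$ of its customers \cite{jag}. There, rejecting the newest customer frees a whole server. Here it frees almost nothing, which changes the exponent. Persistent random priorities are an existing idea. They are used for online set packing \cite{emek} and for load shedding in microservices \cite{dagor}. What we add is that, for growing jobs, they reproduce a correctly tuned flow controller. The stability proofs use the Foster--Lyapunov method \cite{mt}.

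\section{Model and Problem Formulation}
\subsection{Problem Formulation}
We use the model of \cite{dc}. A request has a prompt length $l$ and an output length $o$. These are positive integers with $o\le C$ and $l+o\le P\le M$. Its \emph{work} is
\[
w=\sum_{j=1}^{o}(l+j)=lo+\tfrac12o(o+1).
\]
The numbers of arrivals in slots $t=1,2,\dots$ are i.i.d., have finite mean $\lambda>0$, and equal zero with positive probability. Lengths are i.i.d.\ and independent of these numbers.

In each slot, arrivals join the queue and up to $B_t$ waiting requests are activated, one after another. The budgets $B_t\in\{\lfloor b\rfloor,\lceil b\rceil\}$ are i.i.d.\ with mean $b>0$ and independent of the requests. The value $b=\infty$ means that all waiting requests are activated. Next, active requests are evicted one at a time until the rest fit in $M$. The survivors each decode one token, and finished requests leave. An evicted request returns to the queue with the same lengths and no progress. A slot with an eviction is an \emph{overflow slot}.

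Each activation starts an \emph{attempt}. An attempt $a$ started in slot $s_a$ \emph{covers} the slots $s_a,\dots,s_a+o_a-1$. In such a slot $t$, its \emph{age} is $t-s_a+1$ and its \emph{demand} is $f_a(t)=l_a+t-s_a+1$. In other slots $f_a(t)=0$. These definitions ignore eviction. An attempt is \emph{good} if it completes and \emph{bad} if it is evicted. LIFO evicts the most recently activated attempt first.

\subsection{Evaluation Metrics}
\paragraph{Stability.} The system is \emph{stable} if, started empty, it returns to the empty state in finite expected time. This is impossible if $\lambda>b$, and also if $\lambda\E[w]>M$ \cite[Proposition 3.5]{dc}.

\paragraph{Goodput.} A system is \emph{backlogged} if its queue never runs short. Its goodput, starting from an empty active set, is
\[
G=\liminf_{T\to\infty}\frac1T\,\E\big[\text{total work of the good attempts started by slot }T\big].
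\]
Clearly $G\le M$. Error terms are expressed through
\[
\Delta=\sqrt{2MP\log(2C)}+2P\log(2C).
\]
\emph{Large memory} means $\Delta/M\to0$. Up to a logarithmic factor, $\Delta/M$ is $N^{-1/2}$, where $N=M/P$ is the number of largest requests that fit together.

\section{Methodology}
We first describe the mechanism informally, and then treat known and unknown output lengths in turn. All proofs are in Appendix \ref{app}.

\subsection{Eviction under Flow Control}
Consider identical requests with short prompts. Those activated in the last $g$ slots hold about $bg^2/2$ tokens, out of about $bo^2/2$. To free a fraction $\epsilon$ of the memory, LIFO must therefore evict a fraction $\sqrt\epsilon$ of the requests. Little computation is discarded. However, the victims leave a hole in the age profile, and the budget prevents the server from filling it. Memory stays idle while the hole ages. Once the hole has passed, the same overflow occurs again.

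\subsection{Known Output Length}
In Algorithm 1 of \cite{dc}, class $k$ has its own integer budget $b_k\ge1$, and the classes are activated in a fixed order. We add LIFO eviction, so that $\sum_kb_kw_k$ may exceed $M$.

\begin{proposition}\label{prop:mix}
Fix the budgets and a common prompt length, and let every class be backlogged. Let $C=\max_ko_k\to\infty$ with $o_k/C\to\omega_k>0$ and $\sum_kb_kw_k/M\to\beta$. There is $\beta_0>1$, depending only on the $b_k$ and $\omega_k$, such that for $1<\beta<\beta_0$,
\[
\frac GM\to\beta\Big(1-\kappa\sqrt{1-1/\beta}\Big),\qquad\text{where }\kappa^2=\frac{\sum_kb_k\omega_k^2}{\sum_kb_k}.
\]
\end{proposition}

The loss is thus about $\kappa\sqrt{\beta-1}$, whether or not the output lengths are coprime. For one class we can treat every budget, as well as random arrivals.

\begin{theorem}\label{thm:exact}
Let all requests have lengths $(l,o)$, and let $b$ be an integer with $bw>M\ge(l+o)^2$. List each of the numbers $l+o,l+o-1,\dots,l+1$ exactly $b$ times, in nonincreasing order. Let $n^*$ be the largest $n$ such that the first $n$ entries sum to at most $M$. Under LIFO:
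\begin{enumerate}
\item[(i)] the backlogged system has $G=n^*w/o$;
\item[(ii)] with Poisson arrivals, the system is stable if $\lambda<n^*/o$, and the number of requests in it tends to infinity almost surely if $\lambda>n^*/o$.
\end{enumerate}
\end{theorem}

Fix $\beta>1$, $l$, and an integer $b>2\beta$. Let $o\to\infty$ with $M=\lfloor bw/\beta\rfloor$. The last $bo-n^*$ entries sum to $bw-M+O(o)$, so $n^*/(bo)\to1-\sqrt{1-1/\beta}$. Hence
\begin{equation}\label{eq:tight}
G/M\to\beta\big(1-\sqrt{1-1/\beta}\big)=F(\beta).
\end{equation}
Long prompts soften the cliff. If $l/o\to\alpha>0$, the same calculation with $b$ large enough gives the limit $\beta(1-y)$, where $y\ge0$ solves $y^2+2\alpha y=(1+2\alpha)(1-1/\beta)$. The slope at $\beta=1$ is then $-1/(2\alpha)$.

One might hope to avoid the cliff by keeping $bw<M$. The next result shows that the randomness of a fractional budget is enough to reach it.

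\begin{theorem}\label{thm:critical}
There is $c>0$ such that the following holds for all large $C$. Let all requests have lengths $(1,C)$, let $b=1/2$, and let $bw<M\le bw+C^{3/2}$. Under LIFO, the backlogged system almost surely completes at most $b-cC^{-1/4}$ requests per slot in the long run. With Poisson arrivals of rate $\lambda>b-cC^{-1/4}$, the system is not stable.
\end{theorem}

Here $N$ is of order $C$. Total demand fluctuates by a fraction $N^{-1/2}$, and LIFO turns this into a loss of order $N^{-1/4}$.

\subsection{Unknown Output Length}
We next show that no workload is worse than these examples, provided that the activated requests are independent.

\begin{assumption}\label{as}
Every slot has the same finite set of activation positions. Each position is either empty or starts an attempt, according to a law that may depend on the position but not on the slot. The outcomes, including the lengths, are independent across positions and slots. We write $\Lambda>0$ for the expected work activated per slot.
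\end{assumption}

The assumption holds for all the backlogged systems of the previous subsection. It also holds, with $\Lambda=b\E[w]$, for an unlimited supply of fresh i.i.d.\ requests when victims are dropped or placed behind that supply. It need not hold when victims of unequal lengths are retried at once.

\begin{theorem}\label{thm:lifo}
Under Assumption \ref{as}, suppose that $M'=\min\{M,\Lambda\}-\Delta>0$. Then LIFO achieves
\[
G\ \ge\ \frac{M'}{1+\sqrt{1-M'/\Lambda}}-2\Delta .
\]
\end{theorem}

With large memory this gives $G/M\ge F(\beta)-o(1)$, uniformly over workloads and over $\beta=\Lambda/M\ge1$. By \eqref{eq:tight}, $F$ cannot be improved at any $\beta$. For $\Lambda\le M$ the bound reads $G\ge\Lambda-\sqrt{\Lambda\Delta}-2\Delta$. This matches Theorem \ref{thm:critical} up to a factor of order $(\log C)^{1/4}$.

To remove the cliff, victims should be spread evenly over activation times, and a large set of attempts should be safe throughout their lives. Algorithm \ref{alg} does both by attaching one random ticket to each attempt. For every $\theta$, the attempts with tickets below $\theta$ form a thinned stream that the other attempts cannot disturb. The policy therefore runs all smaller budgets at once, and one of them is the right one.

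\begin{algorithm}[ht]
\caption{Flow Control with Lottery Eviction}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} cache size $M$; mean budget $b\in(0,\infty]$.
\For{$t=1,2,\dots$}
\State Add the new arrivals to the queue $\mathcal Q$.
\State Activate $\min\{B_t,|\mathcal Q|\}$ requests chosen uniformly from $\mathcal Q$.
\State Give each new attempt an independent uniform ticket in $[0,1]$.
\While{the active attempts demand more than $M$}
\State Evict the attempt with the largest ticket and return its request to $\mathcal Q$.
\EndWhile
\State Decode all active requests and remove those that finish.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lottery}
Suppose that $\delta=2\Delta/M<1$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as}, lottery eviction achieves $G\ge(1-\delta)\min\{\Lambda,M\}$.
\item[(ii)] In the queueing model of Section 2.1, for every $b\in(0,\infty]$, Algorithm \ref{alg} is stable whenever
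\[
\lambda<(1-\delta)\min\{b,\ M/\E[w]\}.
\]
\end{enumerate}
\end{theorem}

Both bounds are optimal up to the factor $1-\delta$. Part (ii) does not use Assumption \ref{as}: victims return with their true lengths, and the composition of the queue may be arbitrarily biased. For identical requests the activation order is irrelevant, so the whole gain over Theorems \ref{thm:exact} and \ref{thm:critical} comes from the eviction rule. In the setting of Theorem \ref{thm:critical}, the lottery is stable up to $b-O(\sqrt{(\log C)/C})$.

\section{Numerical Example}
The synthetic experiment of \cite{dc} uses $M=16492$, and its longest class is $(l,o)=(10,60)$. For this class alone, $w=2430$ and $b^*\approx6.79$. The table gives the stability threshold of LIFO. The values come from Theorem \ref{thm:exact}, except for $b=6$, where no overflow occurs. No simulation is involved.

\begin{center}
\begin{tabular}{lcccccc}
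\toprule
Budget $b$ & 6 & 7 & 8 & 10 & 14 & $\ge235$\\
\midrule
$n^*$ & -- & 381 & 331 & 296 & 271 & 235\\
Stability threshold & 6 & 6.35 & 5.52 & 4.93 & 4.52 & 3.92\\
Share of $b^*$ & 88\% & 94\% & 81\% & 73\% & 67\% & 58\%\\
\bottomrule
\end{tabular}
\end{center}

At $\lambda=5.8$, for example, only the integer budgets $6$ and $7$ are stable. The constants in Theorem \ref{thm:lottery} are too crude to be useful at this cache size. For the same class with $M=10^6$, the theorem guarantees more than 94\% of capacity at every $b\ge b^*$, while LIFO with a large budget still achieves 58\%.

\section{Discussion}
LIFO discards little computation at each overflow, but under flow control it discards many activations. This produces a square-root cliff above the nominal budget and a fourth-root loss at it. With lottery eviction, raising the budget costs at most a fraction $\delta$ of capacity.

Three points remain open. First, Theorem \ref{thm:lottery} concerns throughput and stability. The lottery can evict a nearly finished request, and we have not bounded its latency. Second, we do not know whether the factor $\log(2C)$ in $\Delta$ is needed, or whether first-in, first-out activation would suffice in part (ii). Third, as in \cite{dc}, all slots have equal duration, so the time needed to repeat a prefill is not modeled.

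\appendix
\section{Proofs}\label{app}

\subsection{Two Lemmas on LIFO}
LIFO evicts an attempt exactly when that attempt and the active attempts before it together demand more than $M$. The first lemma identifies periodic behavior.

\begin{lemma}\label{lem:period}
Start with an empty active set and divide time into periods. In each period, call an initial segment of the attempts \emph{leaders} and the next attempt the \emph{sentinel}. Suppose that the total demand of all leaders never exceeds $M$. Suppose also that, within each period, adding the demand of its sentinel makes this total exceed $M$ in the last slot and in no earlier slot. Then the good attempts are exactly the leaders.
\end{lemma}
\begin{proof}
Assume inductively that, when a period begins, no leader has been evicted and only leaders are active. During the period, every active attempt that precedes a leader or the sentinel is a leader. So no leader is evicted, and the sentinel is evicted exactly in the last slot. All later attempts that are still active are evicted with it.
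\end{proof}

The second lemma holds on every sample path. Give attempt $a$ the \emph{height} $h_a=w_a/o_a=l_a+(o_a+1)/2\le P$. Let $\Psi(t)$ be the total height of the good attempts that cover $t$. Then $\sum_{t\le T}\Psi(t)$ is at most the work of the good attempts started by $T$. Call a slot \emph{clean} if every attempt that is active after its evictions is good.

Fix a slot $u\ge 2C$. For $t\le u$, let $I_t$ be the total height of all attempts that start in $(t,u]$ and cover $u$. Let $O_t$ be the total height of all attempts that cover $t$ but not $u$.

\begin{lemma}\label{lem:clean}
Under LIFO, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\Psi(u)\ge\Psi(t)$ for some clean overflow slot $t\in(u,u+C)$;
\item[(b)] $\Psi(u)=I_{u-C}$;
\item[(c)] $\Psi(u)\ge I_t+(\Psi(t)-O_t)^+$ for some clean overflow slot $t\in(u-C,u]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $u$ is not clean. Let $a$ be the earliest bad attempt that is active after the evictions of slot $u$, and let $t\in(u,u+C)$ be its eviction slot. Every attempt that survives the evictions of slot $t$ precedes $a$. It was therefore active in slot $u$, and it is good by the choice of $a$. This gives (a).

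Now suppose that $u$ is clean. If $(u-C,u]$ contains no overflow slot, every attempt covering $u$ is active and hence good. This gives (b). Otherwise let $t$ be the last overflow slot in that interval. A bad attempt surviving slot $t$ would still be active in slot $u$, so $t$ is clean. The attempts counted by $I_t$ are active in slot $u$ and hence good. The good attempts that cover both $t$ and $u$ have total height at least $(\Psi(t)-O_t)^+$. This gives (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:mix}}
Put $b=\sum_kb_k$, $\Lambda=\sum_kb_kw_k$, $H=\Lambda-M$ and $\gamma=\kappa\sqrt{1-1/\beta}$. Choose $\beta_0$ so that $(b+2)\gamma<\min_k\omega_k$ for $\beta<\beta_0$, and let $C$ be large.

Use periods of $C$ slots. The \emph{tail} of a period is the shortest final segment of its attempts whose demand in its last slot is at least $H$. The first attempt of the tail is the sentinel, and the attempts before it are leaders. Let the starting slots of the tail span $g$ slots. For $j\le\min_ko_k$, the attempts of the last $j$ slots demand $b(lj+j(j+1)/2)$. Since $H\sim b\gamma^2C^2/2$, we get $g/C\to\gamma$.

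Extend the pattern periodically to all integer slots, and let $D(t)$ be the demand of all tails. The leaders demand at most $\Lambda-D(t)$, with equality for $t\ge C$. Also $H\le D(0)=D(C)\le bg(l+g)$. We check the hypotheses of Lemma \ref{lem:period} over one period.

\emph{Slot $C$.} The leaders fit. By minimality of the tail, they do not fit together with the sentinel.

\emph{Slots $C-r$ with $1\le r<g$.} The current tail demands at most $br(g+l)$ less than in slot $C$. The previous tail contains an attempt of length $C$ from each of the slots $0,-1,\dots,1-r$. Each of these now demands at least $C-g$. Thus
\[
D(C-r)\ge H+r\big(C-g-b(g+l)\big)\ge H+l+g .
\]
The sentinel demands at most $l+g$, so it fits together with the leaders.

\emph{Slots $1\le t\le C-g$.} The sentinel has not started, so we need only $D(t)\ge H$. If $t\le\min_ko_k-g$, the whole previous tail covers $t$, and $D(t)\ge D(0)$. Otherwise its attempts of length $C$ alone give
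\[
D(t)\ge(g-1)\big(\min_ko_k-g\big)\ge bg(l+g)\ge H.
\]

By Lemma \ref{lem:period}, $G=\Lambda(1-g/C+O(1/C))$. Hence $G/M\to\beta(1-\gamma)$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
At most $b$ attempts share an age, so any $n^*$ attempts fit together. Also $n^*<bo$ because $bw>M$, and $n^*\ge l+o$ because $M\ge(l+o)^2$.

\emph{Goodput.} Use periods of $o$ slots, with the first $n^*$ attempts of each period as leaders. The $k$th leaders of different periods cover disjoint sets of slots. So at most $n^*$ leaders cover any slot, and the leaders always fit.

In the last slot of a period, the leaders and the sentinel demand the first $n^*+1$ entries of the list. This sum lies in $(M,M+l+o]$. When the sentinel starts, the leaders of earlier periods have ended. In every earlier slot that the sentinel covers, the total is therefore smaller by at least $n^*+1$, and so is at most $M$. Lemma \ref{lem:period} gives (i).

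\emph{Instability.} The backlogged system completes at most $n^*t/o$ requests by slot $t$ and has at most $bo$ active requests. Let $\lambda>n^*/o$. With positive probability, at least $n^*t/o+bo+b$ requests arrive by slot $t$, simultaneously for all $t\ge1$. On this event the system started empty follows the backlogged system and never empties.

The system is a countable Markov chain. The empty state is accessible from every state, since LIFO never evicts the oldest attempt and arrivals can pause. The states accessible from the empty state thus form one transient class. Only finitely many states hold a given number of requests, so that number tends to infinity almost surely.

\emph{Stability.} Start with at least $M+bL$ requests, where $L>3o$. Then $b$ attempts start in each of the first $L$ slots. In any overflow slot the survivors and the last victim do not fit together, so there are at least $n^*$ survivors. Thus $\Psi(t)\ge n^*w/o$ in every clean overflow slot.

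Apply Lemma \ref{lem:clean} with $C=o$ to a slot $u\in[2o,L-o]$. Here $I_t=O_t=b(u-t)w/o$ for $u-o\le t\le u$. In all three cases, at least $n^*$ good attempts cover $u$. Hence at least $(L-3o)n^*/o$ requests complete within $L$ slots. If $\lambda<n^*/o$ and $L$ is large, the number of requests has $L$-step drift at most $-1$ outside a finite set. Foster's criterion gives stability. \qed

\subsection{Proof of Theorem \ref{thm:critical}}
Put $d=\lceil C^{0.65}\rceil$, $g=\lceil C^{3/4}\rceil$ and $z=M-w/2\in(0,C^{3/2}]$. Consider slots $1,\dots,5C$ of the backlogged system, with any initial active set. We construct an event that depends only on the budgets in this window, has probability bounded below, and forces at least $g/5$ evictions.

Let $\epsilon_t=2B_t-1$ and $S_t=\epsilon_1+\dots+\epsilon_t$. For $t\ge C$, the demand of all attempts, evicted or not, is $w/2+X(t)$, where $X(t)=\frac12\sum_{j=1}^C(1+j)\epsilon_{t-j+1}$. For $t>C$,
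\begin{equation}\label{eq:inc}
X(t)-X(t-1)=-\tfrac C2\epsilon_{t-C}+r_t,\qquad r_t=\tfrac12(S_t-S_{t-C}+\epsilon_t-\epsilon_{t-C}).
\end{equation}
Let $\tau$ be the first slot after $2C$ with $X(\tau)>z$. Define the events
\begin{align*}
\mathcal E_1&:\quad X\le0\text{ on }[C,2C]\ \text{ and }\ X\ge2C^{3/2}\text{ on }[3C,5C],\\
\mathcal E_2&:\quad |S_v-S_u|\le\sqrt{v-u}\,\log C\ \text{ for all }0\le u<v\le5C,\\
\mathcal E_3&:\quad \tau\le3C\ \text{ and }\max_{\tau\le t\le\tau+d}X(t)>z+5d^2 .
\end{align*}
On $\mathcal E_1$ we have $\tau\le3C$. On $\mathcal E_2$, any $j\ge9\log^2C$ consecutive slots contain at least $j/3$ activations. On $\mathcal E_2$ we also have $|r_t|\le\sqrt C\log C$, and so by \eqref{eq:inc},
\begin{equation}\label{eq:mod}
|X(v)-X(u)|\le2C\sqrt{v-u}\,\log C\qquad(C\le u\le v\le5C,\ v-u\le C).
\end{equation}

\paragraph{Step 1: the events hold together with probability bounded below.} We have
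\[
2X(t)=\sum_{k=t-C+1}^t(S_k-S_{t-C})+S_t-S_{t-C}.
\]
Let $\phi$ be the continuous function with $\phi(0)=0$, slope $-10$ on $[0,2]$ and slope $10$ on $[2,5]$. For large $C$, the event $\mathcal E_1$ holds whenever $|S_k/\sqrt C-\phi(k/C)|<1/4$ for all $k\le5C$. By Donsker's theorem and the full support of Wiener measure, $\mathbb P(\mathcal E_1)\ge p_0$ for a constant $p_0>0$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E_2)\to1$.

Cover $(2C,3C]$ by $O(C/d)$ blocks $(u,u+d]$ with $2C\le u<3C$. Suppose that $\mathcal E_1$ and $\mathcal E_2$ hold, that $\mathcal E_3$ fails, and that $\tau\in(u,u+d]$. Then
\begin{gather}
Y:=\max_{u<t\le u+d}X(t)\in(z,z+5d^2],\label{eq:F1}\\
S'_k:=S_{u-C}-S_{u-C-k}\le x+\mu k\quad\text{for }0\le k\le C,\label{eq:F2}
\end{gather}
where $x=4\sqrt d\log C$ and $\mu=2(\log C)/\sqrt C$. To obtain \eqref{eq:F2}, sum \eqref{eq:inc} over $(u-k,u]$ and use $X(u-k)\le z<X(\tau)\le X(u)+2C\sqrt d\log C$. Event \eqref{eq:F1} depends only on signs after slot $u-C$, and \eqref{eq:F2} only on the other signs. The two events are therefore independent.

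For \eqref{eq:F1} we use the antichain argument of \cite{erdos}. Condition on all signs outside $(u-2C/3,u-C/3]$. Changing a remaining sign from $-1$ to $1$ increases $Y$ by at least $C/3$. The sign vectors that put $Y$ in a given half-open interval of length $C/3$ thus form an antichain. By Sperner's theorem they have probability $O(C^{-1/2})$. So \eqref{eq:F1} has probability $O(d^2C^{-3/2})$.

For \eqref{eq:F2}, let $Z_k=x+2+\mu k-S'_k$ and $R=1/(8\mu)$. For large $C$ we have $R>x+2$. Let $\sigma$ be the first $k$ with $Z_k<2$, $Z_k\ge R$ or $k=C$. Before time $\sigma$, the process $Z_k-2\mu Z_k^2$ has drift
\[
\mu-2\mu(2\mu Z_k+\mu^2+1)\le-\mu.
\]
Moreover $0\le Z_\sigma\le2R$, so $Z_\sigma-2\mu Z_\sigma^2\ge Z_\sigma/2$. Optional stopping gives
\[
\mu\,\E\sigma+\tfrac R2\,\mathbb P(Z_\sigma\ge R)\le x+2.
\]
Event \eqref{eq:F2} implies $Z_\sigma\ge R$ or $\sigma=C$. Its probability is therefore at most $(x+2)(16\mu+1/(\mu C))=O(\sqrt{d/C}\log^2C)$.

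Multiplying the two bounds and summing over blocks gives $O(d^{3/2}C^{-1}\log^2C)=o(1)$. Hence $\mathbb P(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\ge p_0/2$ for large $C$, uniformly in $z$.

\paragraph{Step 2: the events force $g/5$ evictions.} Suppose that all three hold and that the window has fewer than $g/5$ evictions. There is no overflow in $[C,\tau)$. For $t\ge\tau$, let $A(t)$ count the attempts evicted in $[\tau,t]$, and let $D(t)$ be their demand in slot $t$. Earlier victims do not cover $t$. The memory in use is thus $M+X(t)-z-D(t)$, and so
\begin{equation}\label{eq:dead}
D(t)\ge X(t)-z .
\end{equation}
If a victim in slot $t\ge\tau$ has age $j$, then every attempt started in the last $j$ slots has been evicted in $[\tau,t]$. Hence $j\le\max\{3A(t),9\log^2C\}\le g$.

First, $A(\tau+d)\ge d$. Otherwise $D(t)\le d(1+4d)\le5d^2$ throughout $[\tau,\tau+d]$, which contradicts \eqref{eq:dead} and $\mathcal E_3$.

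Second, these victims prevent overflows for almost $C$ slots. Put $t_1=\tau+d$. All attempts evicted in $[\tau,t_1]$ cover the slots from $t_1$ to $\tau-g+C$, so their total demand grows by at least $d$ per slot there. For $t_1<t\le\tau-g+C$, the demand of the active attempts before eviction is therefore at most
\[
M+X(t)-X(t_1)-d(t-t_1).
\]
By \eqref{eq:mod}, this is at most $M$ once $t-t_1\ge4C^{0.7}\log^2C$. So there is no overflow in $[\tau+g,\tau-g+C]$.

Finally, consider $t_2=\tau+g+C\in[3C,5C]$. Attempts evicted before $\tau+g$ do not cover $t_2$. The others were evicted after $\tau-g+C$ at age at most $g$, so each demands at most $4g$ in slot $t_2$. Then $D(t_2)\le4g^2/5<C^{3/2}\le X(t_2)-z$, which contradicts \eqref{eq:dead}.

\paragraph{Step 3: conclusion.} The events for consecutive windows of $5C$ slots are i.i.d. By the strong law, the long-run eviction rate is at least $p_0g/(50C)\ge cC^{-1/4}$, where $c=p_0/50$. Completions are at most activations minus evictions, which proves the first claim.

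For the second, run the backlogged system and the Poisson system with the same budgets, both from an empty active set. If $\lambda>b-cC^{-1/4}$, then with positive probability the cumulative arrivals exceed the backlogged completions by more than $C+1$ in every slot. On this event the two systems agree forever, and the Poisson system never empties. \qed

\subsection{Proof of Theorem \ref{thm:lifo}}
We use a standard maximal inequality \cite[Corollary 2.6 and Theorem 2.10]{blm}. Let $Y_1,\dots,Y_K$, with $K<2C$, each be a sum of independent $[0,P]$-valued variables with $\E Y_k\le M$. The $Y_k$ may depend on one another. Then, for either choice of sign,
\begin{equation}\label{eq:max}
\E\max_k\big(\pm(Y_k-\E Y_k)\big)^+\le\sqrt{2MP\log(2C)}+\tfrac P3\log(2C)\le\Delta-P .
\end{equation}

Put $\bar M=\min\{M,\Lambda\}$ and $y=\sqrt{1-M'/\Lambda}\in(0,1)$. Define
\[
D(t)=\sum_a\big(f_a(t)-2yh_a\big)^+ ,
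\]
where the sum runs over all attempts. It does not depend on the evictions, so it is a sum of independent $[0,P]$-valued variables.

To bound its mean, fix lengths $(l,o)$ with height $h$, and let $U$ be uniform on $[-1,1]$. Convexity and $o/2\le h$ give
\[
\sum_{j=1}^o(l+j-2yh)^+\le o\,\E\big(h+\tfrac o2U-2yh\big)^+\le o\,\E(h+hU-2yh)^+=w(1-y)^2 .
\]
Hence $\E D(t)\le\Lambda(1-y)^2\le\Lambda(1-y^2)=M'\le M$.

In a clean overflow slot $t$, the good attempts covering $t$ are exactly the survivors. They demand more than $M-P$, because the last victim did not fit. Therefore
\begin{equation}\label{eq:full}
\bar M-P\le2y\Psi(t)+D(t).
\end{equation}
Define
\[
\Gamma=\frac{\bar M-P-\Lambda(1-y)^2}{2y}=\frac{M'}{1+y}+\frac{\Delta-P}{2y},
\]
where the equality uses $\bar M=\Lambda(1-y^2)+\Delta$. Since $y^2\ge\Delta/\bar M$, we have $\Gamma\le\bar M\big(\frac1{1+y}+\frac y2\big)\le\bar M$.

Fix $u\ge2C$. For $u-C\le t\le u$, the total height of all attempts covering $t$ has mean $\Lambda$. Consequently $I_t$ and $O_t$ have a common mean $\mu_t$, and $\mu_{u-C}=\Lambda$. Let $c_t=\min\{1,\bar M/\mu_t\}$, with $c_t=1$ if $\mu_t=0$. Put
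\[
Z_1=\max_{u-C\le t\le u}c_t(\mu_t-I_t)^+,\qquad
Z_2=\max_{\substack{u-C\le t\le u\\ \mu_t<\bar M}}(O_t-\mu_t)^+,\qquad
Z_3=\max_{|t-u|<C}\big(D(t)-\E D(t)\big)^+ .
\]
Since $I_u=O_u=0$, each maximum has fewer than $2C$ nonzero terms. By \eqref{eq:max}, each $Z_i$ has mean at most $\Delta-P$. By \eqref{eq:full}, every clean overflow slot with $|t-u|<C$ satisfies $\Psi(t)\ge\Gamma-Z_3/(2y)$.

We claim that
\[
\Psi(u)\ge\Gamma-Z_1-Z_2-Z_3/(2y).
\]
This is immediate in case (a) of Lemma \ref{lem:clean}. In case (b), taking $t=u-C$, and in case (c) with $\mu_t\ge\bar M$, we have $\Psi(u)\ge c_tI_t\ge\bar M-Z_1\ge\Gamma-Z_1$. In case (c) with $\mu_t<\bar M$, we have $\Psi(u)\ge\Psi(t)-Z_1-Z_2$. This proves the claim.

Taking expectations gives $\E\Psi(u)\ge M'/(1+y)-2\Delta$. Averaging over $u$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lottery}}
\paragraph{Part (i).} We prove a stronger statement. Under Assumption \ref{as} and from any initial active set, an attempt started in a slot $s\ge C$ satisfies
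\begin{equation}\label{eq:good}
\mathbb P(\text{good}\mid\text{its position and lengths})\ge(1-\delta)\min\{1,M/\Lambda\}.
\end{equation}

Condition also on its ticket $\theta$. It can be evicted in slot $t$ only if the attempts with smaller tickets demand more than $M-P$ in that slot. Initial attempts no longer cover $t$. Counting evicted attempts too, this demand is a sum of independent $[0,P]$-valued variables with mean at most $\theta\Lambda$. Apply Bernstein's inequality and a union bound over the at most $C$ covered slots. The eviction probability is at most $q(\theta\Lambda)$, where
\[
q(z)=\min\Big\{1,\ C\exp\Big(-\frac{((M-P-z)^+)^2}{2MP}\Big)\Big\}.
\]
The function $q$ is nondecreasing, and
\[
\int_0^Mq(z)\,dz\le P+\sqrt{2MP\log C}+\sqrt{\pi MP/2}\le2\Delta=\delta M .
\]
The attempt is good with probability at least $\Lambda^{-1}\int_0^\Lambda(1-q(z))\,dz$. If $\Lambda\le M$, this is at least $1-\delta$ by monotonicity. If $\Lambda>M$, it is at least $(1-\delta)M/\Lambda$. This proves \eqref{eq:good}, and weighting by work gives (i).

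\paragraph{Part (ii), Step 1: departures from a long queue.} Consider any state with $n$ unfinished requests of total work $W$, counting the full work of active requests. Put $x=(n/b,W/M)$, where $n/\infty=0$. Fix $L>2C$. Let $Y$ be the vector (number$/b$, work$/M$) of the requests completed in the next $L$ slots, and let $A$ be the number of arrivals in these slots. We claim that, coordinatewise,
\begin{equation}\label{eq:drain}
\E Y\ge(L-2C)(1-\delta)\frac{x}{\|x\|_\infty}-O(1/n)\qquad\text{as }n\to\infty.
\end{equation}
The implied constant may depend on $L$ and the model parameters, but not on the state. Since $Y$ is bounded, it suffices to couple the activations with a suitable stream satisfying Assumption \ref{as}, with failure probability $O(1/n)$.

Let $b<\infty$. At most $\lceil b\rceil L$ requests are drawn. At each draw, the queue differs from the initial population by at most $M+\lceil b\rceil L+A$ requests. The draws can thus be coupled with i.i.d.\ uniform draws from the initial population, with failure probability $O(1/n)$. That stream has $\Lambda=bW/n=Mx_2/x_1$, and its expected scaled activations per slot are $(1,x_2/x_1)$. Applying \eqref{eq:good} to the attempts started in $[C,L-C]$ gives \eqref{eq:drain}.

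Let $b=\infty$, and put $\theta_0=M/W\le M/n$. Attempts with tickets at most $\theta_0$ are unaffected by the others, so we count only these. Give every request an independent ticket in every slot, to be used if the request is waiting. Compare with the stream in which each of the $n$ initial requests is a position, occupied whenever its ticket is at most $\theta_0$. After the tickets are divided by $\theta_0$, this stream has uniform tickets and satisfies Assumption \ref{as} with $\Lambda=M$. The two streams differ only if an active, completed or newly arrived request draws a ticket at most $\theta_0$. Each slot has at most $M(L+1)+A$ such requests, so this has probability $O(1/n)$. Now \eqref{eq:good} gives \eqref{eq:drain}, since $x/\|x\|_\infty=(0,1)$.

\paragraph{Step 2: drift.} Arrivals add $\rho=(\lambda/b,\lambda\E[w]/M)$ to $x$ per slot on average, and $\|\rho\|_\infty<1-\delta$. Choose a finite $p\ge2$ with $\|\rho\|_p<1-\delta$, and let $V(x)=\|x\|_p$. Its gradient $v$ at $x$ is nonnegative and satisfies
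\[
v\cdot\rho\le\|\rho\|_p,\qquad v\cdot x=\|x\|_p\ge\|x\|_\infty .
\]
The function $V$ is Lipschitz and has second derivatives $O(1/\|x\|_p)$. The change in $x$ over $L$ slots is $O(1+A)$, which is integrable. By dominated convergence and \eqref{eq:drain}, the expected change in $V$ is at most
\[
L\|\rho\|_p-(L-2C)(1-\delta)+o(1)\qquad\text{as }n\to\infty,
\]
uniformly over states. Choose $L$, and then $K$, so that this is at most $-1$ whenever $n>K$. By optional stopping, the expected time to reach $\{n\le K\}$ from any state is at most $LV(x)$.

\paragraph{Step 3: emptying.} Let $1\le n\le K$, and read new tickets from an i.i.d.\ sequence. Consider the event that the next $2C$ slots have no arrivals and positive budgets, that the first new ticket is at most $1/2$, and that the following $2CK$ tickets exceed $1/2$. Its probability is positive and does not depend on the state.

On this event some request completes. Indeed, the attempt with the smallest ticket is never evicted, because $P\le M$. If nothing is activated in the first $C$ slots, the initial attempt with the smallest ticket completes. Otherwise, just after the first activation, the smallest active ticket is at most $1/2$. It remains the smallest until its attempt completes, which happens by slot $2C$.

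Repeating this at most $K$ times, the system empties within $2CK$ slots with probability bounded below, uniformly on $\{n\le K\}$. The expected value of $V$ after such a trial is uniformly bounded. By Step 2, so is the expected time until the next trial can begin. The number of trials has a geometric tail, so the expected return time to the empty state is finite. \qed

\end{document}
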